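# A sharp threshold for the clipping level in validation-tuned high-dimensional linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The moderately clipped LASSO (MCL) has two tuning parameters, $\lambda$ and the clipping level $\gamma$. In penalized linear discriminant analysis (LDA), the choice of $\gamma$ has so far been heuristic. We determine its effect when $\lambda$ minimizes the validation misclassification rate over the whole sparse solution path, with $n$ training and $n$ validation samples. We assume Gaussian classes, $p\ge n$ standardized predictors with $\log p=n^{o(1)}$, bounded covariance eigenvalues exceeding the concavity of the penalty, and a fixed non-degenerate signal. Among levels $\gamma=o(n^{-1/3})$ there is a sharp threshold at $\sigma\{2\log(p/n^{1/3})/n\}^{1/2}$, where $\sigma^2$ is the residual variance. Above it, the tuned MCL is selection consistent. Below it, the probability of correct selection tends to a universal constant in $(0,1/2]$. On both sides the excess risk has order $n^{-2/3}$ and an explicit limit law, and no non-random $\gamma$ improves this order. Under an additional irrepresentable condition, setting $\gamma$ to $k\ge1$ times the tuned LASSO parameter is selection consistent if and only if $k>1$.

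**Keywords:** cube root asymptotics, high-dimensional LDA, moderately clipped LASSO, selection consistency, validation

## 1. Introduction

The direction vector of linear discriminant analysis (LDA) can be estimated in high dimensions by penalized least squares. Mai *et al.* (2012) did so with the LASSO. Chang *et al.* (2021) used the moderately clipped LASSO (MCL) of Kwon *et al.* (2015), whose slope falls from $\lambda$ at the origin to a floor $\gamma$. We call $\gamma$ the clipping level. The case $\gamma=0$ is the minimax concave penalty (MCP) of Zhang (2010).

Chang *et al.* (2021) proved selection consistency for suitable non-random $(\lambda,\gamma)$. Their simulations choose $\lambda$ on $n$ validation samples and set $\gamma=k\hat\lambda^{\rm opt}$, where $\hat\lambda^{\rm opt}$ is the tuned LASSO parameter. They recommend $k=1$ or $k=2$ and leave the justification of this choice open.

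Earlier work on tuning does not settle the question. Tuning for prediction can destroy selection consistency in regression (Leng *et al.*, 2006; Wang *et al.*, 2007), and the usual remedies change the criterion or the sample split (Fan and Tang, 2013; Feng and Yu, 2019). Fan and Lv (2014) combine a concave penalty with an $\ell_1$ term of order $(\log p/n)^{1/2}$, for non-random tuning parameters. For hold-out selection among finitely many classifiers, oracle inequalities give an upper bound whose remainder, for Gaussian classes, is $n^{-2/3}$ up to logarithms (Massart, 2007). Cube root limits for fixed finite-dimensional families are due to Chernoff (1964) and Kim and Pollard (1990). The closest work in method is Maillard (2021), who approximates a hold-out criterion for density estimation by a time-changed Brownian motion with drift.

In this paper, we find the limit law of the MCL tuned by validation misclassification. We assume a fixed non-degenerate signal and standardized predictors with suitably bounded covariance eigenvalues; no other structure is imposed on the correlations. At the scale $n^{-1/3}$, the solution path has two orthogonal branches. One is a ray, along which the weakest signals are shrunk. The other is a self-similar spiral in Hilbert space, along which irrelevant variables enter. Validation picks the maximizer of Lévy's Brownian field minus a parabola on these branches, and $\gamma$ decides whether the spiral is present.

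This gives a sharp threshold in $\gamma$ for selection consistency, and a lower bound of order $n^{-2/3}$ on the excess risk for every non-random $\gamma$. Under an irrepresentable condition, it also shows that every multiplier $k>1$ is selection consistent while $k=1$ is not. Chang *et al.* (2021) do not name their validation criterion, so we prove the positive result for $k>1$ under squared error validation as well.

Section 2 defines the tuned estimators and Section 3 states the results. Section 4 relates them to published simulations, and Section 5 concludes. All proofs are in the Appendix.

## 2. Penalized linear discriminant analysis and validation

### 2.1. Model and estimator

Let the label $C\in\{1,2\}$ have probabilities $\pi_1,\pi_2$, and let $X\mid C=c\sim N_p(\mu_c,\Sigma)$. Put
$$\theta=\mu_2-\mu_1,\quad \mu=(\mu_1+\mu_2)/2,\quad \beta^{\rm Bayes}=\Sigma^{-1}\theta,\quad \Delta^2=\theta^T\Sigma^{-1}\theta .$$
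Let $\mathcal A=\{1,\dots,q\}$ be the non-empty support of $\beta^{\rm Bayes}$, $\mathcal N=\mathcal A^c$ and $s={\rm sign}(\beta^{\rm Bayes}_{\mathcal A})$. The marginal covariance matrix is $\Omega=\Sigma+\pi_1\pi_2\theta\theta^T$. The population least squares coefficient and residual variance are
$$\beta^*=\Omega^{-1}\theta=c_*\beta^{\rm Bayes},\qquad \sigma^2=\frac{c_*}{\pi_1\pi_2},\qquad\text{where } c_*=\frac1{1+\pi_1\pi_2\Delta^2}.$$

From $n$ independent training samples, compute the class sizes $n_1,n_2$, the plug-in estimates $\hat\theta,\hat\mu$, the pooled covariance matrix $\hat\Sigma$, and $\hat\Omega=Z^TZ/n$, where $Z$ is the centered design. For $a>1$ and $\lambda\ge\gamma\ge0$, the MCL criterion is
$$Q_{\lambda,\gamma}(\beta)=\tfrac12\beta^T\hat\Omega\beta-\hat\theta^T\beta+\sum_{j=1}^pJ(|\beta_j|),\qquad J(0)=0,\quad \nabla J(t)=\max\{\lambda-t/a,\gamma\}.$$
Let $\partial J(t)=\{{\rm sign}(t)\nabla J(|t|)\}$ for $t\ne0$ and $\partial J(0)=[-\lambda,\lambda]$. A vector $\beta$ is *stationary* if, coordinatewise,
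$$g:=\hat\theta-\hat\Omega\beta\in\partial J(\beta).\tag{2.1}$$
Every local minimizer is stationary. As in Mai *et al.* (2012), a stationary $\beta\ne0$ assigns $x$ to class 2 when
$$(x-\hat\mu)^T\beta+\frac{\beta^T\hat\Sigma\beta}{\hat\theta^T\beta}\log\frac{n_2}{n_1}>0,\tag{2.2}$$
and $\beta=0$ predicts the majority class. Let $\mathcal E(\beta)$ be the misclassification probability of this rule on a new sample, minus the Bayes risk.

### 2.2. Tuning by validation

A *candidate* is a stationary point with at most $\kappa$ non-zero entries. This is the sparsity cap of Chang *et al.* (2021). Take $n$ independent validation samples.

- The *tuned MCL* with level $\gamma$ minimizes the number of validation errors among the candidates for all $\lambda\ge\gamma$.
- The *tuned LASSO* does the same among the candidates for all $\lambda=\gamma$. Its parameter is $\hat\lambda^{\rm opt}$.
- For fixed $k\ge1$, ${\rm MCL}_k$ is the tuned MCL with $\gamma=k\hat\lambda^{\rm opt}$. The same validation samples are used in both steps.

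Ties may be broken by any measurable rule. We write ${\rm FPS}$ for the number of selected variables in $\mathcal N$.

## 3. Choice of the clipping level

### 3.1. Definition of the limit

In the Hilbert space $\mathbb R\oplus L^2(0,\infty)$, define
$$\mathsf{Ray}=\{(r,0):r\ge0\},\qquad \mathsf{Sp}=\{(0,\psi_r):r\ge0\},\qquad \psi_r(t)=2^{-1/2}\{\log(r^2/t)\}_+ ,$$
with $\psi_0=0$. The spiral $\mathsf{Sp}$ satisfies
$$\langle\psi_r,\psi_{r'}\rangle=r^2\{1+\log(r'/r)\},\qquad 0<r\le r'.\tag{3.1}$$
Let $W$ be Lévy's Brownian field, the centered Gaussian process with $W(0)=0$ and $E\{W(x)-W(x')\}^2=\|x-x'\|$. Put
$$\Lambda(x)=W(x)-\|x\|^2,\quad \chi=\mathop{\rm argmax}_{\mathsf{Ray}\cup\mathsf{Sp}}\Lambda,\quad \chi_0=\mathop{\rm argmax}_{\mathsf{Ray}}\Lambda,\quad P_*=P(\chi\in\mathsf{Ray}).$$
None of these objects depends on the model or on $a$.

**Lemma 1.** *Almost surely, $\chi$ and $\chi_0$ exist, are unique and are non-zero. Moreover, $0<P_*\le1/2$.*

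### 3.2. Asymptotic properties

We use the following conditions, in which $b_1,\dots,b_4$ are positive constants.

**(C1)** The quantities $a$, $\pi_1\in(0,1)$, $q$, $\beta^{\rm Bayes}_{\mathcal A}$ and $\Sigma_{\mathcal{AA}}$ do not depend on $n$. The matrix $\Sigma$ has unit diagonal and eigenvalues in $[b_1,b_2]$, where $b_1>1/a$.

**(C2)** $p\ge n$, $\log p=n^{o(1)}$ and $n^{1/3+b_3}\le\kappa\le n^{1-b_3}$.

**(C3)** There are $i,j\in\mathcal A$ with $|\beta_i^*|\ge|\beta_j^*|$ and $s_i\theta_i>s_j\theta_j$.

**(C4)** $\|\Sigma_{\mathcal{NA}}\Sigma_{\mathcal{AA}}^{-1}s\|_\infty\le1-b_4$.

**Remark 1.** The bound $b_1>1/a$ corresponds to the sparse Riesz condition of Chang *et al.* (2021). Condition (C3) is the non-degeneracy condition: it prevents the penalty from shrinking $\beta^*$ without turning it. If $\Sigma_{\mathcal{AA}}=I$, it says that the signals are not all of the same size. The irrepresentable condition (C4) of Zhao and Yu (2006) is used only when the LASSO is tuned.

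Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $f=\pi_1\phi\{\Delta^{-1}\log(\pi_2/\pi_1)-\Delta/2\}$. Define
$$L=\log\frac{p}{n^{1/3}},\qquad \rho=\left\{\frac{8\sqrt{2/\pi}}{f\Delta^2n}\right\}^{1/3},\qquad \nu=\pi_1\pi_2c_*\Delta^2n\rho^2L,$$
$$N(t)=2(p-q)\{1-\Phi(\sqrt n\,t/\sigma)\}.$$
Thus $\rho\asymp n^{-1/3}$ and $\nu\asymp n^{1/3}\log p$. The function $N(t)$ is the expected number of standardized noise scores exceeding $t$ in absolute value.

**Theorem 1.** *Assume (C1)–(C3). Let $\hat\beta$ be the tuned MCL with a non-random level $0\le\gamma=o(n^{-1/3})$.*

*(a) If $N(\gamma)/\nu\to\infty$, then $P\{{\rm supp}(\hat\beta)=\mathcal A\}\to P_*$ and*
$$\left(\frac{2\mathcal E(\hat\beta)}{f\Delta\rho^2},\ \frac{\rm FPS}{(1-1/a)^2\nu}\right)\ \xrightarrow{d}\ \left(\|\chi\|^2,\ \|\chi\|^2I(\chi\in\mathsf{Sp})\right).\tag{3.2}$$

*(b) If $N(\gamma)/\nu\to0$, then $P\{{\rm supp}(\hat\beta)=\mathcal A\}\to1$ and $2\mathcal E(\hat\beta)/(f\Delta\rho^2)\xrightarrow{d}\|\chi_0\|^2$.*

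**Remark 2.** Let $\gamma_*=\sigma(2L/n)^{1/2}$. Case (a) holds if $\limsup\gamma/\gamma_*<1$, which includes the MCP. Case (b) holds if $\liminf\gamma/\gamma_*>1$. The clipping level therefore need not dominate the noise. For $p=n$, the threshold is $\sqrt{2/3}$ times the universal level $\sigma(2\log p/n)^{1/2}$.

**Corollary 1.** *Under (C1)–(C3), for every non-random sequence $\gamma\ge0$, the tuned MCL satisfies*
$$\lim_{t\downarrow0}\limsup_{n\to\infty}P\{\mathcal E(\hat\beta)\le tn^{-2/3}\}=0.\tag{3.3}$$

**Remark 3.** When $\gamma^2=O(\log p/n)$, the path contains a rule with excess risk $O_P(\log p/n)$, by Lemmas 2 and 6 below. The slower rate in (3.3) is then caused entirely by tuning.

**Theorem 2.** *Under (C1)–(C4), the conclusions of Theorem 1(a) hold for the tuned LASSO, with $(1-1/a)^2$ replaced by $1$.*

The tuned LASSO and the tuned MCP thus have the same limiting probability of correct selection and the same limit law of the excess risk. We now turn to the data-driven clipping level.

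**Theorem 3.** *Under (C1)–(C4), ${\rm MCL}_k$ satisfies*
$$\lim_{n\to\infty}P\{{\rm supp}(\hat\beta)=\mathcal A\}=1\ \text{ if }k>1,\qquad \limsup_{n\to\infty}P\{{\rm supp}(\hat\beta)=\mathcal A\}<1\ \text{ if }k=1 .$$
*For $k>1$, it also satisfies (3.3).*

For the last result, let $\tilde\Omega,\tilde\theta$ be the versions of $\hat\Omega,\hat\theta$ computed from the validation samples.

**Theorem 4.** *Assume (C1), (C2) and (C4). Suppose that both tuning steps minimize the squared error criterion $\beta^T\tilde\Omega\beta/2-\tilde\theta^T\beta$ instead of the number of errors. Then, for $k>1$, ${\rm MCL}_k$ is selection consistent and has excess risk $O_P(\log p/n)$.*

## 4. Relation to numerical studies

We report no new simulations. Chang *et al.* (2021) use signals of equal size and alternating sign with two covariance matrices.

For $\Sigma_{ij}=0.5^{|i-j|}$, the eigenvalues lie in $[1/3,3]$, so (C1) holds when $a>3$. Their MCL runs use $a=2.1$, which lies outside this range. Condition (C4) holds with $b_4=1/2$. Condition (C3) holds for $q\ge3$, because $s_1\theta_1-s_2\theta_2$ is a positive multiple of $1/2+(-1/2)^{q-1}$. For $\Sigma=I$, equal signal sizes violate (C3), and only Theorem 4 applies.

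With $n=900$ and $q=5$, their rates of correct selection are 0.585–0.630 for ${\rm MCL}_1$ and 0.890–0.995 for ${\rm MCL}_2$. This contrast resembles Theorem 3 but does not test it, given these restrictions and the unstated criterion. Their LASSO never selects the true model, unlike the limit in Theorem 2.

## 5. Concluding remarks

Under validation, the clipping level acts as a floor on $\lambda$. In our setting, a floor above $\gamma_*$ makes the noise branch of the path too short to win. This restores selection consistency, but misclassification tuning still costs $n^{-2/3}$ in excess risk. Theorem 4 supports $k=2$ with squared error validation. We have not treated a growing $q$, coarse grids of $\lambda$, multifold cross-validation or the boundary case $N(\gamma)\asymp\nu$.

## Appendix

Below, $\|\cdot\|$ is the Euclidean or spectral norm, and $K$ and $c$ are large and small positive constants that may change between uses. The sample size is large, and (C1) and (C2) are assumed. Put
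$$\epsilon=(\log p/n)^{1/2},\quad \alpha=\frac a{a-1},\quad m=\min_{j\in\mathcal A}|\beta_j^*|,\quad \lambda^\circ=\frac m{2a},\quad \ell=\frac{\sigma}{\sqrt{2nL}},\quad K_0=6k\sigma,$$
with $k=1$ when no multiplier is involved.

**Proof of Lemma 1:** Both curves are Lipschitz in $r$, so $W$ has a continuous version on them. By the homogeneity of (3.1), the expected supremum of $|W|$ over their points with $\|x\|\le R$ is $K\sqrt R$. The Borel–Cantelli lemma along $R=2^j$ gives $\Lambda(x)\to-\infty$, so maximizers exist. A continuous Gaussian process on a $\sigma$-compact metric space, whose increments have non-zero variance, almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). On the ray $W$ is a Brownian motion, so both maxima are positive.

Let $x_0$ be the unit vector on one curve, and let $F(x)={\rm Cov}\{W(x),W(x_0)\}=(\|x\|+1-\|x-x_0\|)/2$. Then $F(x_0)=1$, while $F(x)\le1/2$ for $x\perp x_0$. The laws of $W+tF$ and $W$ are equivalent. Taking $t$ large gives
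$$P\{\Lambda(x_0)>\sup\nolimits_{\mathsf C}\Lambda\}>0\tag{A.1}$$
for any finite union $\mathsf C$ of rays or spirals orthogonal to $x_0$, in any Hilbert space containing them. Hence $P_*>0$.

Now replace the spiral by a second ray orthogonal to the first. This preserves the variances and the covariances with the first ray. It raises the covariances within the curve, because $\|\psi_r-\psi_{r'}\|\ge|r-r'|$. Conditionally on the first ray, Slepian's (1962) inequality shows that the maximum over the second curve becomes stochastically smaller. With two rays, each wins with probability $1/2$. Hence $P_*\le1/2$. □

We next describe the training sample. Apply the Gaussian deviation bounds for sample means and covariance matrices (Davidson and Szarek, 2001) with a union bound over index sets, and use $\hat\Omega=(n-2)\hat\Sigma/n+n_1n_2\hat\theta\hat\theta^T/n^2$. With probability tending to one, $|n_1/n-\pi_1|\le\epsilon$ and, for all $|\mathcal D|\le4\kappa$,
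$$\|(\hat\Omega-\Omega)_{\mathcal{DD}}\|+\|(\hat\Sigma-\Sigma)_{\mathcal{DD}}\|+\|(\hat\theta-\theta)_{\mathcal D}\|+\|(\hat\mu-\mu)_{\mathcal D}\|\le K\epsilon|\mathcal D|^{1/2}.\tag{A.2}$$
We work on this event and that of Lemma 3. Define
$$B=\Omega_{\mathcal{NA}}\Omega_{\mathcal{AA}}^{-1},\qquad \Gamma=\Omega_{\mathcal{NN}}-B\Omega_{\mathcal{AN}},\qquad Hh=(-B^Th,\ h),$$
and define $\hat B,\hat\Gamma,\hat H$ in the same way from $\hat\Omega$. Since $\beta^{\rm Bayes}_{\mathcal N}=0$, we have $\theta_{\mathcal N}=B\theta_{\mathcal A}$, and $B,\Gamma$ are unchanged if $\Omega$ is replaced by $\Sigma$. The rows of $B$ satisfy $\sum_j\|B_j\|^2\le K$. By (A.2), the entries of $\hat B-B$ and $\hat\Gamma-\Gamma$ are $O(\epsilon)$. Principal submatrices of $\hat\Omega$ and $\hat\Gamma$ of order at most $3\kappa$ have eigenvalues in $[1/a+c,K]$.

The function $J(|t|)+t^2/(2a)$ is convex. Subtracting (2.1) for two candidates and multiplying by their difference therefore gives
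$$\|\beta-\beta'\|\le K|{\rm supp}(\beta-\beta')|^{1/2}\max(|\lambda-\lambda'|,|\gamma-\gamma'|).\tag{A.3}$$
In particular, each $(\lambda,\gamma)$ has at most one candidate. Every $\kappa$-sparse $\beta$ satisfies
$$\|\hat\theta-\hat\Omega\beta\|_\infty\le K(\|\beta-\beta^*\|+\epsilon).\tag{A.4}$$
A candidate has $\beta^Tg\ge0$, so $\|\beta\|\le K$. If it is non-zero, (A.4) gives $\lambda\le K$. By (A.3), the set of all candidates is covered by $n^K$ balls of radius $n^{-5}$.

Let $\beta^{\mathcal A}(\lambda,\gamma)$ minimize $Q_{\lambda,\gamma}$ over vectors supported on $\mathcal A$, which is a strongly convex problem. Put
$$\beta^o(\gamma)=\big(\hat\Omega_{\mathcal{AA}}^{-1}(\hat\theta_{\mathcal A}-\gamma s),\,0\big),\qquad z=\hat\theta_{\mathcal N}-\hat B\hat\theta_{\mathcal A},\qquad \hat z=z+\gamma\hat Bs .$$
The *reduced equation* for $h\in\mathbb R^{\mathcal N}$ is
$$\hat z-\hat\Gamma h\in\partial J(h).\tag{A.5}$$
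The bound (A.3) also holds for $\beta^{\mathcal A}$ and, with $\gamma$ fixed, for $\kappa$-sparse solutions of (A.5).

**Lemma 2.** *There is $c_1>0$ such that a $\kappa$-sparse $\beta$ with $\|\beta-\beta^*\|\le c_1$ is stationary if and only if either*

*(i) $\lambda\ge\lambda^\circ$ and $\beta=\beta^{\mathcal A}(\lambda,\gamma)$, or*

*(ii) $\lambda<\lambda^\circ$ and $\beta=\beta^o(\gamma)+\hat Hh$, where $h$ solves (A.5).*

*There are fixed vectors $d_0,d_1$ supported on $\mathcal A$ such that, uniformly in $\gamma\le\lambda\le m/a+c$,*
$$\beta^o(\gamma)=\beta^*+\gamma d_0+O(\epsilon),\qquad \beta^{\mathcal A}(\lambda,\gamma)=\beta^*+(\lambda-m/a)_+d_1+O(\gamma+\epsilon).\tag{A.6}$$
*Under (C3), neither $d_0$ nor $d_1$ is a multiple of $\beta^*$.*

**Proof of Lemma 2:** If $\lambda\ge\lambda^\circ$ and $c_1$ is small, (A.4) gives $|g_j|<\lambda-|\beta_j|/a$ on $\mathcal N$. Stationarity on $\mathcal N$ is then equivalent to $\beta_{\mathcal N}=0$. If $\lambda<\lambda^\circ$, then $|\beta_j|\ge m/2>a\lambda$ on $\mathcal A$, where stationarity becomes $g_{\mathcal A}=\gamma s$. Eliminating $\beta_{\mathcal A}$ gives (ii).

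The first expansion holds with $d_0=-\Omega_{\mathcal{AA}}^{-1}s$. For the second, let $\mathcal M=\{j\in\mathcal A:|\beta_j^*|=m\}$ and
$$G_\tau(u)=\Omega_{\mathcal{AA}}u+\big(s_j(\tau-s_ju_j/a)_+I(j\in\mathcal M)\big)_{j\in\mathcal A}.$$
This map is continuous and strongly monotone, so it has a unique zero. By homogeneity the zero is $\tau_+d_1$, where $d_1\ne0$ is the zero of $G_1$. For $\tau=\lambda-m/a\le c$, the vector $\beta^*+\tau_+d_1$ satisfies (2.1) on $\mathcal A$ up to an error $O(\gamma+\epsilon)$. Strong convexity gives (A.6).

If $d_0$ is a multiple of $\beta^*$, then $s_j\theta_j$ is constant on $\mathcal A$, contrary to (C3). If $d_1=t\beta^*$, then multiplying $G_1(d_1)=0$ by $\beta^*_{\mathcal A}$ shows that $t<0$. Hence $s_j\theta_j$ is a positive multiple of $I(j\in\mathcal M)$, again contrary to (C3). □

The residual of $X_{\mathcal N}$ on $X_{\mathcal A}$ is $N(0,\Gamma)$ and independent of $(X_{\mathcal A},C)$. Given the labels and the relevant predictors, we therefore have $z\sim N(0,\hat\sigma^2\Gamma/n)$, where
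$$\hat\sigma^2=n^2/(n_1n_2)-\hat\theta_{\mathcal A}^T\hat\Omega_{\mathcal{AA}}^{-1}\hat\theta_{\mathcal A}=\sigma^2+O(\epsilon).$$
The scores $x_j=\sigma z_j/(\hat\sigma\Gamma_{jj}^{1/2})$ are jointly normal with variance $\sigma^2/n$. Their correlation matrix has eigenvalues in $[b_1,\bar b]$, where $\bar b=b_2/b_1$.

The function $N$ is log-concave. By Mills' ratio, $-N'/N\asymp1/\ell$ where $n^{1/4}\le N\le n^{1/2}$. Where $N(t)=n^{1/3+o(1)}$, we have $t\sim\gamma_*$ and $-N'/N\sim1/\ell$.

Fix $\eta>0$ with $(2\alpha+6)\eta\le\min(b_1/32,b_3/2)$, and put $\delta=n^{-b_1/32}$. Define
$$N(\lambda_\pm)=n^{1/3\mp\eta},\qquad \omega=\lambda_+-\lambda_-,\qquad \lambda_0=\lambda_--(\alpha+2)\omega .$$
Then $\ell\le\omega\le K\epsilon$, and log-concavity gives $N(\lambda_0)\le n^{1/3+(2\alpha+5)\eta}$. Let
$$\mathcal S=\{j:|x_j|>\lambda_0\},\qquad \mathcal F=\{j:\|B_j\|>\delta\}.$$
Call distinct $i,j\in\mathcal N$ *neighbors* if $|\Gamma_{ij}|>\delta$. Let $\mathcal B$ consist of $\mathcal F$, all $j$ with $|x_j|>\lambda_+$, and all $j\in\mathcal S$ within two steps of another member of $\mathcal S$ in this graph. Put $\mathcal G=\mathcal S\setminus\mathcal B$ and $N_{\mathcal G}(t)=|\{j\in\mathcal G:|x_j|>t\}|$. Every index has at most one neighbor in $\mathcal G$, and members of $\mathcal G$ have none there.

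**Lemma 3.** *With probability tending to one, the following hold.*

*(a) $\|x\|_\infty\le\sqrt2\sigma\epsilon$, $|\mathcal S|\le2N(\lambda_0)$ and $|\mathcal B|\le n^{1/3-\eta+o(1)}$.*

*(b) For $t\ge\lambda_0$, $N_{\mathcal G}(t)\le2N(t)$, and $N_{\mathcal G}(t)\sim N(t)$ uniformly where $N(t)\ge n^{1/3-\eta/2}$.*

*(c) For every $j$, the sum of $|(\Gamma-I)_{ij}|+|(\hat\Gamma-I)_{ij}|$ over the $i\in\mathcal G$ that are not neighbors of $j$ is at most $K\delta\log p$.*

**Proof of Lemma 3:** Theorem 1(i) of Chen *et al.* (2015) states that, for a centered Gaussian vector whose correlation matrix is at most $\bar bI$ and for non-negative functions $F_i$,
$$E\prod_iF_i(x_i)\le\prod_i\{EF_i(x_i)^{\bar b}\}^{1/\bar b}.\tag{A.7}$$
Take $F_i=\exp\{uI(|x_i|>t)\}$ and expand the logarithms to second order at $u=0$. This shows that the number of $|x_i|>t$ has variance at most $\bar bN(t)$. Apply Chebyshev's inequality at $O(\log^2n)$ levels between which $N$ changes by a factor of at most $1+1/\log n$. By monotonicity, the count is $\{1+o(1)\}N(t)$ uniformly on $[\lambda_0,\lambda_+]$. The bound on $\|x\|_\infty$ is a union bound.

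Let $\varphi=N(\lambda_0)/(p-q)\le n^{-1/2}$. All correlations are at most $1-b_1$ in absolute value. The normal tail bound for $x_i\pm x_j$ gives
$$P(i,j\in\mathcal S)\le4\exp\left\{-\frac{n\lambda_0^2}{(2-b_1)\sigma^2}\right\}\le\varphi\,n^{-b_1/4+o(1)},\qquad i\ne j .$$
The degrees in the graph and $|\mathcal F|$ are at most $K\delta^{-2}$. The expected number of pairs in $\mathcal S$ within two steps of each other is therefore at most $N(\lambda_0)n^{-b_1/8+o(1)}\le n^{1/3-\eta}$. Markov's inequality completes (a), and (b) follows.

Fix $j$, and let $a_i=|\Gamma_{ij}|/\delta\le1$ for its non-neighbors $i\ne j$. By (A.7) and $\sum_i|\Gamma_{ij}|\le b_2\sqrt p$,
$$E\exp\Big\{\sum_ia_iI(i\in\mathcal S)\Big\}\le\exp(K\varphi\sqrt p/\delta)\le K .$$
Thus these sums are at most $2\log p$ for all $j$, with probability $1-O(1/p)$. Finally, $|\Gamma_{jj}-1|\le K\delta^2$ outside $\mathcal F$, and $\epsilon|\mathcal S|\le\delta$. This proves (c). □

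The relation $y-t\in\partial J(t)$ is equivalent to $t=T(y)$, where
$$T(y)={\rm sign}(y)\min\{\alpha(|y|-\lambda)_+,\ (|y|-\gamma)_+\}.$$
Let $v=v(\lambda,\gamma)$ have entries $v_j=T(x_j)I(j\in\mathcal G)$. The next lemma shows that the correlated problem (A.5) is nearly solved by this coordinatewise thresholding.

**Lemma 4.** *The following statements concern $\kappa$-sparse solutions $h$ of (A.5) and are uniform in $\lambda\ge\gamma$.*

*(a) If $\gamma\le K_0\epsilon$ and $\lambda\ge\lambda_-$, a solution exists, has $o(\kappa)$ non-zero entries, and satisfies $\|h-v\|\le n^{-1/3-\eta/2+o(1)}$. If also $N(\lambda)\ge n^{1/3}$, then $|{\rm supp}(h)|\sim N(\lambda)$.*

*(b) If $\gamma\le K_0\epsilon$ and $t\ge\ell$, then*
$$\|h\|^2\ge ct^2\min\big(\kappa,\ |\{j\notin\mathcal F:|x_j|>\lambda+2t\}|\big).$$
*In particular, $\|h\|\ge n^{-1/3+\eta/3}$ if $\lambda<\lambda_-$.*

*(c) For each $\gamma>K_0\epsilon$, all solutions lie on a curve of $K$-sparse vectors that starts at $0$ and has length at most $K\gamma$.*

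*(d) Assume (C4) and fix $k'>1$. With probability tending to one, $h=0$ is the unique solution whenever $\gamma\ge k'\sqrt2\sigma\epsilon$.*

**Proof of Lemma 4:** For $\gamma\le K_0\epsilon$, we have $\|\hat z\|_\infty\le K\epsilon$, and $|\hat z_j-x_j|\le K\delta\epsilon$ outside $\mathcal F$.

(a) Put $\zeta(u)=u+\hat z-\hat\Gamma u$ and $\delta'=K\delta\epsilon\log p=o(\omega)$. Since $\|v\|_\infty\le\alpha\omega$, Lemma 3(c) gives
$$\begin{aligned}
|\zeta_j(v)-x_j|&\le\delta' &&(j\in\mathcal G),\\
|\zeta_j(v)|&\le K\epsilon &&(j\in\mathcal B),\\
|\zeta_j(v)|&\le\lambda_0+\alpha\omega+\delta'\le\lambda-\omega &&(\text{all other }j).
\end{aligned}$$
Let $\bar Q(u)=u^T\hat\Gamma u/2-\hat z^Tu+\sum_jJ(|u_j|)$. It has a subgradient $\xi$ at $v$ whose entries on these three sets are $x_j-\zeta_j(v)$, $-\zeta_j(v)$ and $0$. Hence
$$\|\xi\|\le\delta'|\mathcal S|^{1/2}+K\epsilon|\mathcal B|^{1/2}\le n^{-1/3-\eta/2+o(1)}.$$
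Let $h$ minimize $\bar Q$ over $\kappa$-sparse vectors. Strong convexity on the union of the two supports gives
$$0\ge\bar Q(h)-\bar Q(v)\ge\xi^T(h-v)+c\|h-v\|^2,$$
so $\|h-v\|\le K\|\xi\|$. Each non-zero coordinate of $h$ satisfies (A.5), and hence has $|\zeta_j(h)|>\lambda$.

Take $t=n^{-1/2-\eta/8}$, so that $\delta'\le t=o(\ell)$. On any $\kappa$ coordinates, $\zeta(h)-\zeta(v)$ has norm at most $K\|\xi\|$. It therefore exceeds $t$ in absolute value on only $o(n^{1/3})$ coordinates. Apart from these coordinates and $\mathcal B$, we have $h_j=0$ outside $\mathcal G$ and $|\zeta_j(h)-x_j|\le2t$ on $\mathcal G$. Thus $|{\rm supp}(h)|=o(\kappa)$. The sparsity constraint is inactive, so every coordinate satisfies (A.5). Finally,
$$N_{\mathcal G}(\lambda+2t)-o(n^{1/3})\le|{\rm supp}(h)|\le N_{\mathcal G}(\lambda-2t)+o(n^{1/3}),$$
and Lemma 3(b) applies.

(b) Each counted index has $|(\hat\Gamma h)_j|\ge|\hat z_j|-\lambda\ge t$. Any $\kappa$ coordinates of $\hat\Gamma h$ have norm at most $K\|h\|$. For the last assertion, take $t=\ell$ and use $N_{\mathcal G}(\lambda_-+2\ell)\ge cn^{1/3+\eta}$.

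(c) Here $\|\hat z-\gamma Bs\|_\infty\le\gamma/2$. Multiplying (A.5) by $h$ gives
$$c\|h\|^2+\lambda\|h\|_1/2\le K\gamma\|h\|.$$
Thus $\|h\|\le K\gamma$, and $h=0$ for $\lambda>2K\gamma$. On the support of $h$, the entries of $\gamma Bs+(I-\hat\Gamma)h$ exceed $\gamma/2$ in absolute value, while their norm is at most $K\gamma$. Hence $|{\rm supp}(h)|\le K$. By (A.3), $h$ is $K$-Lipschitz in $\lambda$ where it exists. Linear interpolation gives the curve.

(d) It suffices to show that $\|\hat z\|_\infty\le\gamma$. Choose $\iota>0$ with $1/k'+\iota<1$. If $|B_j^Ts|\le\iota$, then $|\hat z_j|\le\gamma\{1/k'+\iota+o(1)\}$ by Lemma 3(a). The other indices form a non-random set of bounded size. There $z_j=O_P(n^{-1/2})=o_P(\gamma)$, so $|\hat z_j|\le\gamma\{1-b_4+o_P(1)\}$. □

Let $\bar\alpha=\alpha$ for an MCL path with a fixed $\gamma\le K_0\epsilon$, and $\bar\alpha=1$ for the LASSO path. Define $\lambda(r)$ by
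$$N(\lambda(r))=\nu r^2/\bar\alpha^2,\tag{A.8}$$
and let $v(r)$ be the corresponding vector $v$, with $v(0)=0$. The range is $0\le r\le R_n$, where $\lambda(R_n)=\max(\lambda_-,\gamma)$ for the MCL and $\lambda(R_n)=\lambda_-$ for the LASSO.

**Lemma 5.** *The curve $v(r)$ is $K\rho$-Lipschitz, and $\|v(r)\|\ge c\rho r$ for $1\le r\le R_n$. If $R_n\to\infty$, then*
$$v(r)^T\Gamma v(r')/(c_*\Delta\rho)^2\to\langle\psi_r,\psi_{r'}\rangle .$$

**Proof of Lemma 5:** By definition, $2\nu\ell^2=(c_*\Delta\rho)^2$. We have $|\lambda'(r)|\le K\ell/r$ and $\|dv/d\lambda\|\le\alpha N_{\mathcal G}(\lambda)^{1/2}\le Kr\sqrt\nu$, which gives the Lipschitz bound. The lower bound follows from $\|v\|^2\ge\ell^2N_{\mathcal G}(\lambda+\ell)$.

Fix $0<r\le r'$, with corresponding parameters $\lambda\ge\tilde\lambda$. Then $(\lambda-\tilde\lambda)/\ell\to2\log(r'/r)$. For $y\ge0$, the ratio $N_{\mathcal G}(\lambda+\ell y)/N(\lambda)$ tends to $e^{-y}$ and is at most $2e^{-cy}$. Dominated convergence gives
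$$\sum_{j\in\mathcal G}(|x_j|-\lambda)_+(|x_j|-\tilde\lambda)_+=\int_\lambda^\infty(2t-\lambda-\tilde\lambda)N_{\mathcal G}(t)\,dt\sim\frac{2\nu\ell^2}{\bar\alpha^2}\,r^2\Big(1+\log\frac{r'}r\Big).$$
For the LASSO, the left side is $v(r)^Tv(r')$. For the MCL, $|T(x_j)|=\alpha(|x_j|-\lambda)_+$ unless $|x_j|>\lambda+(a-1)(\lambda-\gamma)$. Since $R_n\to\infty$ implies $(\lambda-\gamma)/\ell\to\infty$, the same exponential bound shows that these exceptional coordinates contribute $o(\rho^2)$. Lemma 3(c) gives $\|\Gamma_{\mathcal{GG}}-I\|\to0$, which completes the proof. □

We now pass from coefficients to classifiers. Let $e=\Sigma^{-1/2}\theta/\Delta$, $y_0=\Delta^{-1}\log(\pi_2/\pi_1)$ and
$$Y=e^T\Sigma^{-1/2}(X-\mu)+y_0,\qquad U=(I-ee^T)\Sigma^{-1/2}(X-\mu).$$
The vector $U$ is standard normal on $e^\perp$ and independent of $(Y,C)$. The variable $Y$ has a bounded Lipschitz density, equal to $2f$ at zero.

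For $w\perp e$, the rule $(b,w)$ predicts class 2 when $Y+b+w^TU>0$, and $(0,0)$ is the Bayes rule. Its risk is
$$\pi_1\Phi\left(\frac{y_0-\Delta/2+b}{\sqrt{1+\|w\|^2}}\right)+\pi_2\Phi\left(-\frac{y_0+\Delta/2+b}{\sqrt{1+\|w\|^2}}\right).$$
Near the origin, its excess risk therefore satisfies
$$\mathcal E(b,w)\sim f\Delta(b^2+\|w\|^2)/2,\qquad \|\nabla\mathcal E(b,w)\|\le K(|b|+\|w\|).\tag{A.9}$$
Conditioning on $U$ shows that two rules disagree with probability at most $K(|b-b'|+\|w-w'\|)$. When $b=b'=0$, this probability is
$$\{2f\sqrt{2/\pi}+O(\|w\|+\|w'\|)\}\|w-w'\|.\tag{A.10}$$

If $\theta^T\beta>0$, put $\bar\beta=\Delta\beta/\theta^T\beta$. Then (2.2) is the rule with
$$w(\beta)=\Sigma^{1/2}\bar\beta-e,\qquad b(\beta)=(\mu-\hat\mu)^T\bar\beta+\frac{\bar\beta^T\hat\Sigma\bar\beta}{\hat\theta^T\bar\beta}\log\frac{n_2}{n_1}-y_0 .$$
Let $M=(I-ee^T)\Sigma^{1/2}/(c_*\Delta)$. Its kernel is spanned by $\beta^*$.

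**Lemma 6.** *For $\kappa$-sparse $\beta$ with $t=\|\beta-\beta^*\|\le c$,*
$$w(\beta)=M(\beta-\beta^*)+O(t^2),\qquad |b(\beta)|\le K(\epsilon+\epsilon\sqrt\kappa\,t+t^2).\tag{A.11}$$
*Under (C3), every candidate with $\mathcal E(\beta)\le c$ satisfies*
$$\gamma+\|\beta-\beta^*\|\le K\{\mathcal E(\beta)^{1/2}+\epsilon\}.\tag{A.12}$$

**Proof of Lemma 6:** The first part of (A.11) is Taylor's formula. For the second, write $\bar\beta$ as $\beta^{\rm Bayes}/\Delta$ plus a $2\kappa$-sparse vector of norm $O(t)$, and apply (A.2). Here $\theta^T\bar\beta=\Delta$ and $\bar\beta^T\Sigma\bar\beta=1+\|w\|^2$.

A rule with $\theta^T\beta\le0$ has risk at least $\min(\pi_1,\pi_2)$, which exceeds the Bayes risk. Otherwise its risk is at least the Bayes risk for separation $\Delta(1+\|w\|^2)^{-1/2}$, so $\mathcal E(\beta)\ge c\min(\|w\|^2,1)$. When $\mathcal E(\beta)$ is small, we may thus write
$$\beta=\vartheta(\beta^*+u),\qquad \vartheta>0,\quad\theta^Tu=0,\quad \|u\|\le K\|w\|\le K\mathcal E(\beta)^{1/2}.$$
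The inequality $\beta^Tg\ge0$ gives $\vartheta\le1+K(\|u\|+\epsilon)$. Hence $g_{\mathcal A}=(1-\vartheta)\theta_{\mathcal A}+O(\|u\|+\epsilon)$.

For the pair in (C3), $|\beta_i|\ge|\beta_j|-K\|u\|$. Since $\nabla J$ is non-increasing and Lipschitz, $s_ig_i\le s_jg_j+K\|u\|$. Therefore
$$(1-\vartheta)(s_i\theta_i-s_j\theta_j)\le K(\|u\|+\epsilon).$$
This bounds $|1-\vartheta|$ and hence $\|\beta-\beta^*\|$. The bound on $\gamma\le|g_i|$ follows from (A.4). □

Let $D$ denote the validation error rate of a rule minus that of the Bayes rule. Call a candidate *central* if $\|\beta-\beta^*\|\le n^{-1/3}\log n$. Say that it *matches* a vector $u$ if $\|\beta-\beta^*-u\|\le n^{-1/3-c}$, for a fixed small $c>0$.

**Lemma 7.** *Assume (C3).*

*(a) With probability tending to one, the following holds for every set of candidates. If the set contains a point within $n^{-1/3}(\log n)^{1/4}$ of $\beta^*$, then all minimizers of $D$ over the set are central.*

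*(b) Take a fixed number of curves of $2\kappa$-sparse vectors, each of length at most one and determined by the training sample. Uniformly over central candidates $\beta$ matching points $u$ of these curves,*
$$D(\beta)=D(0,Mu)+o_P(\rho^2),\qquad \mathcal E(\beta)=\mathcal E(0,Mu)+o(\rho^2).$$

**Proof of Lemma 7:** Condition on the training sample. Consider the Bayes rule, the rules $(0,Mu)$, and the rules of all candidates within a small constant distance of $\beta^*$. This family has an $n^{-4}$-net of size $n^K$ in the coordinates $(b,w)$.

With probability tending to one, all validation samples satisfy $\|X-\mu\|_\infty\le K\sqrt{\log p}$. By sparsity, passing to the net then changes each score by at most $n^{-2}$. A binomial bound shows that each net rule has at most $\log n$ validation scores in $[-n^{-2},n^{-2}]$. Bernstein's inequality for pairs of net rules now gives, uniformly in the family,
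$$|(D-\mathcal E)(b,w)-(D-\mathcal E)(b',w')|\le K\left\{\frac{(|b-b'|+\|w-w'\|)\log n}{n}\right\}^{1/2}+\frac{K\log n}{n}.\tag{A.13}$$
For a matching pair, (A.11) gives $|b(\beta)|+\|w(\beta)-Mu\|\le n^{-1/3-c}$. Part (b) follows from (A.9) and (A.13).

For (a), let $t=\|\beta-\beta^*\|$. If $t\le n^{-1/3}(\log n)^{1/4}$, the same bounds give $D(\beta)\le n^{-2/3}\log n$. Affine $\kappa$-sparse rules induce at most $p^\kappa(2n+1)^{\kappa+1}$ labelings of $2n$ points. The Vapnik–Chervonenkis inequality thus gives $\sup|D-\mathcal E|=o_P(1)$ over all candidates. By (A.12), every minimizer has $t=o_P(1)$. If also $t>n^{-1/3}\log n$, then (A.11)–(A.13) give
$$D(\beta)\ge ct^2-K(t\log n/n)^{1/2}>n^{-2/3}\log n,$$
which is a contradiction. □

The next lemma follows the cube root argument of Kim and Pollard (1990). Its bounds depend on arc length and not on dimension.

**Lemma 8.** *Take a fixed number of non-random $K\rho$-Lipschitz curves $w_i:[0,R_{n,i}]\to e^\perp$, with $\|w_i(0)\|=o(\rho)$ and $\rho R_{n,i}\to0$. Suppose that each is either* short*, meaning $R_{n,i}\to0$, or* long*, meaning $R_{n,i}\to\infty$ and $\|w_i(r)\|\ge c\rho r$ for $r\ge1$. Suppose that the inner products among the long curves, divided by $\rho^2$, converge to those of curves $\bar x_i(r)$ in a Hilbert space. Put*
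$$\Lambda_i(r)=-2D(0,w_i(r))/(f\Delta\rho^2).$$
*On short curves, $\sup|\Lambda_i|=o_P(1)$. On long curves, the $\Lambda_i$ converge jointly in distribution, locally uniformly, to $\Lambda(\bar x_i(\cdot))$, and*
$$\lim_{R\to\infty}\limsup_{n\to\infty}P\Big\{\sup_{r\ge R}\Lambda_i(r)\ge-1\Big\}=0.\tag{A.14}$$

**Proof of Lemma 8:** The loss of one sample can vary over $[r,r']$ only if
$$|Y+w_i(r)^TU|\le\int_r^{r'}|w_i'(t)^TU|\,dt .$$
By independence of $Y$ and $U$, this event has probability at most $K\rho(r'-r)$.

Consider the loss differences from the Bayes rule on $[0,R]$, divided by $\sqrt\rho$. They are covered by $1+KR/t^2$ brackets of $L^2$ size $t$, and their squared $L^2$ increments are at most $K|r-r'|$. Their envelope is at most $\rho^{-1/2}=o(\sqrt n)$ and has second moment at most $KR+o(1)$.

For classes changing with $n$, $L^2$ equicontinuity, a Lindeberg envelope, uniformly vanishing bracketing integrals and convergent covariances imply weak convergence of the empirical process (van der Vaart, 1998, Theorem 19.28). We may realize $U$ within one infinite normal sequence, so the sampling law does not change with $n$. The covariances are given by (A.10), the drift by (A.9), and $\rho$ was chosen so that
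$$(2f\sqrt{2/\pi}\,\rho/n)^{1/2}=f\Delta\rho^2/2 .$$
This proves the convergence.

The expected supremum of an empirical process is at most a constant times its bracketing integral (van der Vaart, 1998, Corollary 19.35). Hence
$$E\sup_{r\le R}|\Lambda_i(r)-E\Lambda_i(r)|\le K\{R+o(1)\}^{1/2},$$
which handles short curves. On long curves, $E\Lambda_i(r)\le-cr^2$ for $r\ge1$. For large $j$, Markov's inequality bounds the probability of reaching $-1$ on $[2^j,2^{j+1}]$ by $K2^{-3j/2}$. Summing over $j$ gives (A.14). □

In the proofs of Theorems 1–3, we condition on any sequence of training samples in the events above.

**Proof of Theorem 1:** Put $\lambda_1=m/a-K(\gamma+\epsilon)$ with $K$ large. For $\gamma\le\lambda\le\lambda_1$, all entries of $\beta^o(\gamma)$ on $\mathcal A$ have signs $s$ and size at least $a\lambda$. Thus $\beta^{\mathcal A}(\lambda,\gamma)=\beta^o(\gamma)$ there. Since $Md_1\ne0$ by Lemma 2, we may define
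$$\begin{aligned}
u_1(r)&=\beta^{\mathcal A}(\lambda_1+\rho r/\|Md_1\|,\ \gamma)-\beta^*, &&0\le r\le\log^2n,\\
u_2(r)&=\beta^o(\gamma)-\beta^*+Hv(r), &&0\le r\le R_n .
\end{aligned}$$
If $\gamma>K_0\epsilon$, replace $v$ by the curve in Lemma 4(c), traversed at speed $\rho$.

Let $w_i=Mu_i$. By (A.3) and (A.6), $w_1$ is long, and $w_1(r)/\rho=rMd_1/\|Md_1\|+o(1)$. We have $\theta^TH=0$, $H^T\Sigma H=\Gamma$, and $H^T\Sigma u=0$ for $u$ supported on $\mathcal A$. By Lemma 5, in case (a) the curve $w_2$ is long, and the limiting pair is $\mathsf{Ray}\cup\mathsf{Sp}$. In case (b), $w_2$ is short.

The candidate $\beta^{\mathcal A}(\lambda^\circ,\gamma)$ is within $o(\rho)$ of $\beta^*$. By Lemma 7(a), $\hat\beta$ is therefore central with probability tending to one. A central candidate with $\lambda\ge\lambda^\circ$ has support $\mathcal A$ by Lemma 2. It matches a point of $u_1$, since (A.4) gives $\lambda\le m/a+Kn^{-1/3}\log n$. A central candidate with $\lambda<\lambda^\circ$ matches the point of $u_2$ with the same $\lambda$, by Lemma 4(a)–(c) and the bound $\|(\hat H-H)h\|\le K\epsilon\sqrt\kappa\|h\|$. Conversely, Lemmas 2 and 4(a) show that every point of a long curve with bounded $r$ is matched by a central candidate.

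By Lemma 7(b), the point matched by $\hat\beta$ attains, up to $o_P(1)$, at least the maximum of the $\Lambda_i$ over any bounded part of the long curves. Its parameter is tight by (A.14). Lemmas 1 and 8 and the argmax continuous mapping theorem show that it converges in distribution to $\chi$ in case (a) and to $\chi_0$ in case (b). A short curve wins with probability tending to zero, because the limiting maximum is positive.

The limits of the excess risk follow from (A.9). On $u_1$ the support is $\mathcal A$. On $u_2$, with $r$ bounded away from zero and infinity, Lemma 4(a) and (A.8) give ${\rm FPS}\sim\nu r^2/\alpha^2$. This proves the remaining assertions. □

**Proof of Corollary 1:** Along subsequences with $n^{1/3}\gamma$ bounded away from zero, use (A.12). Along subsequences with $n^{1/3}\gamma\to0$, use the curves in the preceding proof, with no condition on $N(\gamma)/\nu$. The supremum of $\Lambda_1$ converges in distribution to a positive variable. The maximal inequality in the proof of Lemma 8 holds for both curves, and shows that parameters $r\le t$ win with vanishing probability as $n\to\infty$ and then $t\downarrow0$. For each fixed $t>0$, the lower bound in the proof of Lemma 5 gives $\|w_2(r)\|\ge c\rho r$ on $[t,R_n]$ for large $n$, and (A.6) gives the same bound for $w_1$. Lemma 7(b) and (A.9) now give (3.3). □

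**Proof of Theorem 2:** Use the curves $u_0(r)=\rho rd_0/\|Md_0\|$ for $r\le\log^2n$, and $u_2(r)=Hv(r)$ for $r\le R_n$ with $\bar\alpha=1$. Their limit is again $\mathsf{Ray}\cup\mathsf{Sp}$.

By (A.4), central LASSO candidates have $\lambda\le Kn^{-1/3}\log n<\lambda^\circ$. For $\lambda\ge K_0\epsilon$ in this range, Lemma 4(d) shows that the candidate is $\beta^o(\lambda)$. It has support $\mathcal A$ and matches a point of $u_0$. Central candidates with $\lambda<K_0\epsilon$ match points of $u_2$, by Lemma 4(a) and (b). All points with bounded $r$ are matched in this way, with $\beta^o(K_0\epsilon)$ matching those within $O(\epsilon)$ of the origin. The rest of the proof of Theorem 1 applies unchanged. □

**Proof of Theorem 3:** The preceding proof splits the sample space, up to probability $o(1)$, into two events.

- On event I, the ray wins, and $\hat\lambda^{\rm opt}/\rho$ is bounded away from zero and infinity in probability.
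- On event II, the spiral wins, and $\hat\lambda^{\rm opt}=\{1+o_P(1)\}\gamma_*$.

On both events, $\beta^{\mathcal A}(\lambda^\circ,\gamma)$ is within $O_P(\rho)$ of $\beta^*$, so ${\rm MCL}_k$ is central. Lemmas 2, 4, 6 and 7 are uniform in $\gamma$. They therefore apply although $\gamma$ depends on the validation samples.

Let $k>1$. On I, Lemmas 2 and 4(d) show that all central candidates have support $\mathcal A$. Also, (A.12) gives $\mathcal E\ge c\gamma^2$.

On II, we have $\lambda_-\le\gamma\le K_0\epsilon$ and
$$N(\gamma)\le n^{1/3}\exp[-\{k^2-1+o_P(1)\}L]\le n^{1/3-c}.$$
Thus $\|v(\lambda,\gamma)\|\le\alpha\omega\{2N(\gamma)\}^{1/2}\le n^{-1/3-c/3}$ for all $\lambda\ge\gamma$. Every central candidate with $\lambda<\lambda^\circ$ therefore matches the origin. By (A.6), those with $\lambda\ge\lambda^\circ$ match points of the non-random ray $\bar u_1(r)=\rho rd_1/\|Md_1\|$, and they cover its bounded parts. By Lemma 8, the maximum on this ray and its location are bounded away from zero in probability. Hence ${\rm MCL}_k$ has $\lambda\ge\lambda^\circ$ and support $\mathcal A$. Together with event I, this proves consistency and (3.3).

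Let $k=1$. Apply Lemma 8 jointly to $Mu_0$, $M\bar u_1$ and the LASSO curve $Mu_2$. The limit consists of two rays and a spiral orthogonal to both. By (A.1), there is $t>0$ such that the maximum on the spiral exceeds the maxima on both rays by $t$, with probability bounded away from zero.

Up to probability $o(1)$, event II then occurs. The tuned LASSO is a candidate for ${\rm MCL}_1$, with $\lambda=\gamma$. Every central candidate with support $\mathcal A$ matches a point of $\bar u_1$, so it has strictly more validation errors by Lemma 7(b). Hence ${\rm MCL}_1$ does not select $\mathcal A$. □

**Proof of Theorem 4:** We first use a standard hold-out argument. Write $u=\beta-\beta^*$ and $\tilde g=\tilde\theta-\tilde\Omega\beta^*$. Up to a constant, the criterion is $u^T\tilde\Omega u/2-\tilde g^Tu$. The validation samples satisfy (A.2), so $\tilde g_{\mathcal A}=O(\epsilon)$. Moreover, $\tilde g_{\mathcal N}=\tilde z+\tilde B\tilde g_{\mathcal A}$, where tildes denote validation versions.

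For fixed $u$, the variable $\tilde z^Tu_{\mathcal N}$ is conditionally centered normal with variance at most $K\|u\|^2/n$. A union bound over a net of all candidates gives $|\tilde g^Tu|\le K\epsilon\|u\|+n^{-2}$ uniformly. With probability tending to one, the minimizer over any set of candidates therefore satisfies
$$\|\hat\beta-\beta^*\|\le K\big(\epsilon+\inf\|\beta-\beta^*\|\big),\tag{A.15}$$
where the infimum is over that set.

The LASSO path contains $\beta^o(K_0\epsilon)$. The tuned LASSO is thus within $K\epsilon$ of $\beta^*$, and $\hat\lambda^{\rm opt}\le K\epsilon$ by (A.4). Choose $\iota>0$ with $k'=k(1-3\iota)>1$. The variance bound in the proof of Lemma 3 shows that, with probability tending to one, at least $p^\iota$ indices outside $\mathcal F$ have $|x_j|>(1-\iota)\sqrt2\sigma\epsilon$. If $\hat\lambda^{\rm opt}\le(1-3\iota)\sqrt2\sigma\epsilon$, Lemma 4(b) would give $\|h\|^2\ge c\min(\kappa,p^\iota)\epsilon^2$, contradicting (A.15).

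Hence $k'\sqrt2\sigma\epsilon\le\gamma\le K\epsilon$. By Lemmas 2 and 4(d), $\beta^o(\gamma)$ is a candidate, and every candidate within $c_1$ of $\beta^*$ has support $\mathcal A$. A second use of (A.15) places ${\rm MCL}_k$ within $K\epsilon$ of $\beta^*$. The risk bound follows from (A.9) and (A.11). □
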